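\documentclass[a4paper, 11pt, headings=small, abstract]{scrartcl}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Corr}{\operatorname{Corr}}
\newcommand{\diff}{\,\mathrm{d}}

\begin{document}

\title{\Large A short proof of the maximal correlation formula for the bivariate Marshall--Olkin distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximal correlation coefficient of the bivariate Marshall--Olkin distribution was determined by B\"ucher and Staud (2025, Statist.\ Probab.\ Lett., 219:110323). We derive their formula from the lack-of-memory property and one application of the Cauchy--Schwarz inequality. The equality case shows that the variance inequality between sliding and disjoint block maxima is strict for every non-constant function.
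\end{abstract}

\section{Introduction}
\label{sec:intro}

In the shock model of \cite{MarOlk67}, each of two components is destroyed either by a shock of its own or by a shock common to both, whichever comes first. The lifetimes are thus
\[
X_1 = Z_1 \wedge Z_{12}, \qquad X_2 = Z_2 \wedge Z_{12},
\]
where $Z_1, Z_2, Z_{12}$ are independent and exponential with rates $\lambda_1, \lambda_2 \ge 0$ and $\lambda_{12}>0$. A shock of rate zero never arrives, that is, $Z_j=\infty$ if $\lambda_j=0$. Each $X_j$ is exponential with rate $\mu_j := \lambda_j+\lambda_{12}$, and
\[
\bar H(x_1,x_2) := \Prob(X_1>x_1, X_2>x_2) = e^{-\lambda_1x_1-\lambda_2x_2-\lambda_{12}(x_1\vee x_2)} \qquad (x_1,x_2\ge0).
\]
In particular, $\bar H(t+x_1,t+x_2)=\bar H(t,t)\bar H(x_1,x_2)$ for $t \ge 0$. This is the \emph{lack-of-memory property}: conditionally on $X_1\wedge X_2>t$, the pair $(X_1,X_2)$ has the unconditional law of $(t+X_1,t+X_2)$.

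The maximal correlation coefficient $R(X_1,X_2)$ is the supremum of $\Corr(f(X_1),g(X_2))$ over all Borel functions $f,g$ for which both variances are positive and finite. Confirming a conjecture of \cite{Lin2016}, \cite{BucSta25} showed that
\begin{align} \label{eq:mo-corr}
R(X_1,X_2) = \frac{\lambda_{12}}{\sqrt{\mu_1\mu_2}}.
\end{align}
The difficult half is the upper bound. B\"ucher and Staud use two lemmas of \cite{Yu2008} to set up a functional equation and a submultiplicative inequality for a one-parameter subfamily, solve these on a dense set of parameters, and conclude by monotonicity. A second proof of the upper bound is due to \citet[Section~5.6]{ChaChe24}. They approximate the shocks by minima of identically distributed variables, apply an extension of the inequalities of \cite{DemKagShe01} and \cite{Yu2008} for overlapping sums, and pass to the limit by lower semicontinuity of $R$. The analogue of \eqref{eq:mo-corr} for geometric shocks was later obtained from the Cs\'aki--Fischer tensorization identity for infinite sequences \citep[Theorem~1.4]{ChaChe25}.

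In Section~\ref{sec:mo-corr} we give a direct proof, which uses no theorem on maximal correlation and no approximation of the distribution. We show that $\Corr(f(X_1),g(X_2))$ is \emph{exactly} $\lambda_{12}/\sqrt{\mu_1\mu_2}$ times the cosine of the angle between two explicit elements of an $L^2$-space. For the lower bound we use indicator functions, a choice taken from \citet[Theorem~1.3 and Remark~3.1]{ChaChe25}. As a by-product, the supremum is not attained unless $X_1=X_2$ almost surely. In Section~\ref{sec:extremes}, this sharpens B\"ucher and Staud's application to block maxima.

\section{The maximal correlation via lack of memory}
\label{sec:mo-corr}

Put $\phi=\lambda_{12}/\mu_1$ and $\psi=\lambda_{12}/\mu_2$. By the formula for $\bar H$, the distribution function of $(e^{-\mu_1X_1},e^{-\mu_2X_2})$ is the Marshall--Olkin copula
\[
C_{\phi,\psi}(u,v) = u^{1-\phi}v^{1-\psi}(u^\phi\wedge v^\psi) = \min(u^{1-\phi}v,\,uv^{1-\psi}), \qquad u,v\in[0,1].
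\]
The maps $x \mapsto e^{-\mu_jx}$ are invertible, so the maximal correlation $R(C_{\phi,\psi})$ of this copula equals $R(X_1,X_2)$. Every $(\phi,\psi)\in(0,1]^2$ arises in this way, from the rates $(\lambda_1,\lambda_2,\lambda_{12})=(1/\phi-1,1/\psi-1,1)$.

\begin{theorem}[\citealp{BucSta25}] \label{theo:main}
The identity $R(C_{\phi,\psi})=\sqrt{\phi\psi}$ holds for all $\phi,\psi\in[0,1]$.
\end{theorem}

We need one lemma. Its proof begins with the classical device of writing a covariance in terms of an independent copy, as in the proof of Hoeffding's formula in \cite{Leh66}. Only one variable is resampled, as in the version of the Efron--Stein inequality due to \cite{Ste86}. A related variance identity for a single lifetime, in terms of the hazard rate, is studied in \cite{EfrJoh90}.

\begin{lemma} \label{lem:cov}
Suppose that $f(X_1)$ and $g(X_2)$ are square-integrable. For $t>0$, let
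\[
A_t = e^{-\mu_1t}\{f(t+X_1)-f(t)\}, \qquad B_t = e^{-\mu_2t}\{g(t+X_2)-g(t)\}.
\]
Then
\begin{gather}
\Cov(f(X_1),g(X_2)) = \lambda_{12}\int_0^\infty \E[A_tB_t]\diff t, \label{eq:cov} \\
\Var(f(X_1)) = \mu_1\int_0^\infty \E[A_t^2]\diff t, \qquad
\Var(g(X_2)) = \mu_2\int_0^\infty \E[B_t^2]\diff t. \label{eq:var}
\end{gather}
\end{lemma}

\begin{proof}
Let $T$ be a copy of $Z_{12}$ that is independent of $(Z_1,Z_2,Z_{12})$. Put $X_j'=Z_j\wedge T$ and consider the integrable variable
\[
D = \{f(X_1)-f(X_1')\}\{g(X_2)-g(X_2')\}.
\]
The pair $(X_1',X_2')$ has the law of $(X_1,X_2)$, while each of $(X_1,X_2')$ and $(X_1',X_2)$ has independent coordinates. Moreover, $D$ does not change when $T$ and $Z_{12}$ are swapped. Hence
\[
\Cov(f(X_1),g(X_2)) = \tfrac12\E[D] = \E[D\,\ind(T<Z_{12})].
\]
Suppose that $T<Z_{12}$. If $Z_j\le T$ for some $j$, then $X_j=X_j'$ and $D=0$. What remains is the event $\{X_1\wedge X_2>T\}$, on which $X_1'=X_2'=T$. Conditioning on $T$ and using lack of memory, we get
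\begin{align*}
\Cov(f(X_1),g(X_2))
&= \E\big[\{f(X_1)-f(T)\}\{g(X_2)-g(T)\}\,\ind(X_1\wedge X_2>T)\big] \\
&= \int_0^\infty \lambda_{12}e^{-\lambda_{12}t}\bar H(t,t)\,\E\big[\{f(t+X_1)-f(t)\}\{g(t+X_2)-g(t)\}\big]\diff t.
\end{align*}
This is \eqref{eq:cov}, because $e^{-\lambda_{12}t}\bar H(t,t)=e^{-\mu_1t}e^{-\mu_2t}$. The formulas in \eqref{eq:var} are special cases of \eqref{eq:cov}, since $(X_j,X_j)$ is itself a Marshall--Olkin pair, with rates $(0,0,\mu_j)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
If $\phi\psi=0$, then $C_{\phi,\psi}(u,v)=uv$ and all correlations vanish. Otherwise, the claim is \eqref{eq:mo-corr}. Lemma~\ref{lem:cov} and the Cauchy--Schwarz inequality in $L^2(\mathrm{d}t\otimes\Prob)$ give
\begin{align} \label{eq:cos}
\Corr(f(X_1),g(X_2)) = \frac{\lambda_{12}}{\sqrt{\mu_1\mu_2}}\cdot\frac{\langle A,B\rangle}{\|A\|\,\|B\|} \le \frac{\lambda_{12}}{\sqrt{\mu_1\mu_2}}
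\end{align}
whenever both variances are positive and finite.

Conversely, take $f=g=\ind_{(s,\infty)}$ with $s>0$. The covariance is $e^{-(\mu_1+\mu_2)s}(e^{\lambda_{12}s}-1)$ and the variances are $e^{-2\mu_js}(e^{\mu_js}-1)$, so that
\begin{align} \label{eq:ind}
\Corr(f(X_1),g(X_2)) = \frac{e^{\lambda_{12}s}-1}{\sqrt{(e^{\mu_1s}-1)(e^{\mu_2s}-1)}}.
\end{align}
This tends to $\lambda_{12}/\sqrt{\mu_1\mu_2}$ as $s\downarrow0$.
\end{proof}

Since \eqref{eq:cos} is the only estimate in the proof, we can also decide whether optimal functions exist.

\begin{corollary} \label{cor:strict}
If $0<\phi\psi<1$, the supremum defining $R(C_{\phi,\psi})$ is not attained.
\end{corollary}

\begin{proof}
By symmetry, we may assume that $\phi<1$, that is, $\lambda_1>0$. Equality in \eqref{eq:cos} makes $A$ a multiple of $B$. For almost every $t>0$, the variable $f(t+(Z_1\wedge Z_{12}))$ then agrees almost surely with a function of $(Z_2,Z_{12})$. The shocks are independent, and $Z_1$ and $Z_{12}$ have positive densities on $(0,\infty)$. By Fubini's theorem, the map $x\mapsto f(t+(x\wedge z))$ is therefore almost everywhere constant on $(0,\infty)$, for almost all $t,z>0$. For such $t$ and $z$, the function $f$ is almost everywhere constant on $(t,t+z)$. Letting $t\downarrow0$ and $z\uparrow\infty$ yields $\Var(f(X_1))=0$, a contradiction.
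\end{proof}

\section{An application to block maxima}
\label{sec:extremes}

Consider an independent and identically distributed sequence whose standardized maxima converge in law to the generalized extreme value distribution $G_\gamma$, where $\gamma\in\R$. Take two blocks of length $r$, the second shifted against the first by $\lfloor\zeta r\rfloor$ observations, with $\zeta\in[0,1]$. As $r\to\infty$, their standardized maxima converge jointly in law to a pair $(Y_{1,\zeta},Y_{2,\zeta})$ with margins $G_\gamma$ and copula $C_{1-\zeta,1-\zeta}$ \citep[Lemma~B.3]{BucZan23}. For $h\in L^2(G_\gamma)$, define
\[
\sigma^2_{\mathrm{db}}(h) = \Var(h(Y_{1,0})), \qquad
\sigma^2_{\mathrm{sb}}(h) = 2\int_0^1\Cov(h(Y_{1,\zeta}),h(Y_{2,\zeta}))\diff\zeta.
\]
These are the variances that appear in central limit theorems for averages of $h$ over disjoint and over sliding block maxima, respectively.

The inequality $\sigma^2_{\mathrm{sb}}(h)\le\sigma^2_{\mathrm{db}}(h)$ goes back to \citet[Lemma~A.10]{ZouVolBuc21}. \cite{BucSta25} recovered it by integrating the bound of Theorem~\ref{theo:main} over $\zeta$, and observed that equality requires $h$ to attain the maximal correlation for almost every $\zeta$. Their argument, combined with Corollary~\ref{cor:strict}, gives the following.

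\begin{theorem}
If $h\in L^2(G_\gamma)$ is not $G_\gamma$-almost surely constant, then $\sigma^2_{\mathrm{sb}}(h)<\sigma^2_{\mathrm{db}}(h)$. The supremum of $\sigma^2_{\mathrm{sb}}(h)/\sigma^2_{\mathrm{db}}(h)$ over all such $h$ is $1$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{theo:main} and Corollary~\ref{cor:strict} to $C_{1-\zeta,1-\zeta}$, with the function $h\circ G_\gamma^{-1}$ in both coordinates. This gives $\Corr(h(Y_{1,\zeta}),h(Y_{2,\zeta}))<1-\zeta$ for every $\zeta\in(0,1)$, and hence
\[
\frac{\sigma^2_{\mathrm{sb}}(h)}{\sigma^2_{\mathrm{db}}(h)} = 2\int_0^1\Corr(h(Y_{1,\zeta}),h(Y_{2,\zeta}))\diff\zeta < 2\int_0^1(1-\zeta)\diff\zeta = 1.
\]
For $h(y)=\ind(G_\gamma(y)<e^{-s})$, formula \eqref{eq:ind} with $\mu_1=\mu_2=1$ and $\lambda_{12}=1-\zeta$ shows that the ratio is
\[
2\int_0^1\frac{e^{(1-\zeta)s}-1}{e^s-1}\diff\zeta = \frac2s-\frac2{e^s-1},
\]
which tends to $1$ as $s\downarrow0$.
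\end{proof}

\end{document}
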